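# Tolerant Testing of Junta Unitaries with Noisy Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tolerant testing of quantum juntas is meant to cope with imperfect devices, yet the known tolerant testers for unitaries query the device through a perfect interface. We ask how much tolerance survives when every qubit is depolarized at a fixed rate before and after each (uncontrolled) query. For fixed $\epsilon$, the task is to decide whether an $n$-qubit unitary is $\frac{\sqrt\rho}{2}\epsilon$-close to some quantum $k$-junta or $\epsilon$-far from all of them. For all $k\le n/2$ and $\rho\in(0,1]$, we show that the logarithm of the query complexity is
$$\min\left\{(n\rho^2)^{1/3},\ k+(n\rho^2)^{1/4}+(n\rho^4)^{1/3}\right\},$$
up to factors and additive terms polylogarithmic in $n$. Thus standard testing takes polynomially many queries, while constant tolerance takes $\exp(\widetilde\Theta(n^{1/3}))$, even for closeness to the identity. For small $k$, unitarity gives a better trade-off than is possible for general channels, with a change of exponent at $\rho=n^{-1/10}$. Our testers are non-adaptive and do not use $U^\dagger$. Our lower bounds allow adaptivity, perfect quantum memory and noisy queries to $U^\dagger$.

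## 1 Introduction

A basic question about a quantum device is whether it acts on only a few of its qubits. An $n$-qubit unitary is a *quantum $k$-junta* if it equals $V_T\otimes I_{\overline T}$ for a set $T$ of $k$ qubits. No real device has this form exactly, so one wants a *tolerant* tester, which also accepts unitaries close to a junta.

Chen, Li and Luo [CLL24] gave the first such tester. It estimates the influence of random $\rho$-biased sets of qubits, and $\rho$ trades tolerance against the number of queries. With perfect queries, the exponential cost in this trade-off was later removed: $O(k\log k)$ queries already give constant tolerance [BLY+25].

The imperfections that motivate tolerance also affect the qubits entering and leaving the device. Tolerance does not absorb this effect, since constant-rate noise on $n$ qubits moves every operation far from every junta. We therefore ask whether the *underlying unitary* can still be tested.

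**Definition 1.1 (Noisy query).** Let $\mathcal N_\eta(\sigma)=(1-\eta)\sigma+\eta\operatorname{Tr}(\sigma)I/2$, and let $\mathcal U(\sigma)=U\sigma U^\dagger$. A noisy query to $U$ is one use of the channel $\mathcal N_\eta^{\otimes n}\circ\mathcal U\circ\mathcal N_\eta^{\otimes n}$. The rate $\eta$ is known, and all other operations of the tester are perfect.

### 1.1 Our result

We use the distance $\mathrm{dist}(U,V)=\sqrt{1-2^{-n}|\operatorname{Tr}(U^\dagger V)|}$ of [CNY23, CLL24]. "Close" means at most the given distance, and "far" means more than it. The $0$-juntas are the multiples of the identity.

**Problem 1.2 (Noisy tolerant quantum junta testing).** Given noisy queries to an $n$-qubit unitary $U$, accept with probability at least $2/3$ if $U$ is $\frac{\sqrt\rho}{2}\epsilon$-close to some quantum $k$-junta. Reject with probability at least $2/3$ if $U$ is $\epsilon$-far from every quantum $k$-junta.

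**Theorem 1.3.** *Fix $\eta,\epsilon\in(0,1)$. Let $n$ be sufficiently large, $0\le k\le n/2$ and $\rho\in(0,1]$, and put*
$$L=\min\left\{(n\rho^2)^{1/3},\ k+(n\rho^2)^{1/4}+(n\rho^4)^{1/3}\right\}.$$

- *A non-adaptive tester solves Problem 1.2 with $n^{O(1+L)}$ noisy queries.*
- *If $L\ge\log^4 n$, every tester needs $\exp(\Omega(L/\log^2 n))$ noisy queries, even if it is adaptive and may also make noisy queries to $U^\dagger$.*

*The implied constants depend only on $\eta$ and $\epsilon$.*

We make three remarks.

(i) Noise forces a trade-off for every $k\le n/2$. Polynomially many queries suffice when $\rho\le n^{-1/2}$, which includes standard testing. They do not suffice when $\rho\ge n^{-1/2}\log^8n$. So the best ratio of the two distances available at polynomial cost is $\widetilde\Theta(n^{1/4})$.

(ii) Unitarity changes the answer. Take $k=0$ and $\rho=n^{-a}$ with $0<a<1/2$. For general channels the logarithm of the complexity is $\widetilde\Omega(n^{(1-2a)/3})$, as we note in Section 5.1. For unitaries it is polynomially smaller: $\widetilde\Theta(n^{(1-4a)/3})$ when $a\le1/10$, and $\widetilde\Theta(n^{(1-2a)/4})$ when $a\ge1/10$.

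(iii) At constant tolerance this advantage disappears. There are two fixed diagonal unitaries, one $0.01$-close to the identity and one $0.99$-far from it, whose noisy versions are $\exp(-\Omega(n^{1/3}/\log^2n))$-close in diamond norm (Proposition 5.2).

### 1.2 Technique Overview

**(i) Estimating the $\rho$-subset influence.** The statistic of [CLL24] is a polynomial in $\rho$. Noise can be cheaply inverted at small complex arguments, and analytic continuation then reaches the desired $\rho$. This gives the exponent $(n\rho^2)^{1/3}$.

**(ii) Using the current of a unitary.** A unitary of small influence that is far from a junta has a coherent rotation. We detect it through the operators $U^\dagger[P,A]$, where $P$ is a one-qubit Pauli operator and $A$ is a smoothed copy of $U$. Only their low-weight Pauli coefficients are needed. This gives the second exponent.

**(iii) Building a mode that noise obscures.** We construct an approximately Gaussian function $H$ on the Boolean cube for which the noisy version of $e^{ipH}$ grows only like $\exp(\widetilde O(|p|^4/n))$ at complex $p$. A linear function would give growth quadratic in $|p|$, with no factor $1/n$.

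**(iv) Hiding randomness in one unitary.** A fixed unitary cannot draw fresh errors at each query. We use three substitutes: random tables addressed by the junta qubits, two regions whose relative sign is unobservable, and phases on random subcubes that cancel the current of a rotation. Each gives one term of $L$.

### 1.3 Related Work

Table 1 summarizes the relevant bounds.

| Queries | Standard testing | Tolerant testing |
|---|---|---|
| Perfect, with $U^\dagger$ | $\Theta(\sqrt k)$ [CNY23, BGY26] | $O(k\log k)$ [BLY+25] |
| Perfect, without $U^\dagger$ | $\Theta(k/\log k)$ [BGY26] | $O(k\log k)$ [BLY+25] |
| Noisy (Theorem 1.3) | $n^{O(1)}$ | $\exp(\widetilde\Theta(n^{1/3}))$ |

*Table 1: Testing junta unitaries for $k\le n/2$, at a small constant distance and a large constant ratio of distances.*

**Junta Testing with Perfect Queries.** The $\rho$-subset influence was introduced for Boolean functions in [BCE+19] and for unitaries in [CLL24]. The tester of [BLY+25] needs a ratio of distances above $2\sqrt2$. Tal and Yuan [TY26] study quantum advantage for tolerant testing of Boolean juntas. Our first hard instance adapts the phase-masked addressing ensemble of Bao, Gao and Yao [BGY26].

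**Noisy Queries and Population Recovery.** Definition 1.1 follows the noisy oracle models of [CCHL23, CGK25]. The exponent $n^{1/3}$ is known from classical population recovery under bit flips [DOS17, PSW17]. Flammia and O'Donnell [FO21] connected population recovery to Pauli channels.

The closest work is that of O'Donnell and Sharma [OS25], who estimate Pauli error rates to constant accuracy with $\exp(O(n^{1/3}))$ experiments under preparation and measurement noise. Step (i) is a variant of the complex-analytic method of [DOS17, PSW17, OS25]. The hard instances in that literature are random errors, so they give no lower bound for unitaries. To our knowledge, the tester in step (ii) and the lower bounds for unitaries are new.

**Other Borrowed Tools.** Lemma 3.2 is a gradient estimate of Rouzé, Wirth and Zhang [RWZ24]. Moment matching is a standard lower bound method [WY19]. Separated regions are a known source of instability in phase retrieval [GR19]. Our random subcubes are a version of Talagrand's random DNF [Tal96], used for testing lower bounds in [BB16].

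### 1.4 Discussion

1. Our lower bounds use noise on both sides of a query. What happens when only the output is noisy?
2. Controlled queries change the problem, since for $k=0$ a Hadamard test estimates $2^{-n}\operatorname{Tr}U$ despite the noise. Their power for larger $k$ is open.
3. We count only queries and treat $\eta$ as a constant. We have not optimized running time or the dependence on $\eta$.

### 1.5 Organization

Section 2 fixes notation, and Section 3 gives the testers. Section 4 reduces indistinguishability to a norm on kernels. Section 5 constructs the hard instances and completes the proof. One lemma is deferred to Appendix A.

## 2 Preliminaries

Throughout, $n$ is large and constants may depend on $\eta$ and $\epsilon$. We identify subsets with bit strings and write $\chi_S(x)=(-1)^{|S\cap x|}$. A *$p$-biased subset* contains each element independently with probability $p$.

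### 2.1 Probability and Polynomials

If a random variable has second moment at most $\sigma^2$, the median-of-means estimator finds its mean within $\tau$, with failure probability $\delta$, from $O(\lceil\sigma^2\tau^{-2}\rceil\log(1/\delta))$ samples.

**Fact 2.1 (see [Jan97]).** *Let $g$ be a standard Gaussian vector.*

*(a) Every polynomial $F$ in $g$ satisfies $\operatorname{Var}F\le\sum_j\mathbf E|\partial F/\partial g_j|^2$.*

*(b) For $s\ge3$ and at most $2^s$ polynomials $F_x$ of degree at most 3 with values in a Euclidean space,*
$$\big(\mathbf E\max_x|F_x|^3\big)^{1/3}\le2s^{3/2}\max_x\big(\mathbf E|F_x|^2\big)^{1/2}.$$

Part (a) is the Gaussian Poincaré inequality. Part (b) follows from hypercontractivity, $\|F\|_{L^s}\le s^{3/2}\|F\|_{L^2}$, by bounding a maximum of $s$-th powers by their sum.

**Fact 2.2 (Markov, Bernstein, Chebyshev; see [BE95]).** *Let $F$ be a real polynomial of degree at most $t$ with $|F|\le1$ on $[-1,1]$. Then $|F'(u)|\le\min\{t^2,\ t/\sqrt{1-u^2}\}$ for $|u|\le1$, and $|F(u)|\le\cosh(t\operatorname{arccosh}|u|)$ for $|u|\ge1$.*

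### 2.2 Influence of Qubits on Unitaries

We write $\langle X,Y\rangle=2^{-n}\operatorname{Tr}(X^\dagger Y)$, with norm $\|X\|_2$. The operator norm is $\|X\|$, and $|X|^2=X^\dagger X$. Inner products of tuples are summed over their entries.

Expand $U=\sum_x\widehat U(x)\sigma_x$ in the Pauli basis. Given $T\subseteq[n]$, define the *weight operator* $N$ by $N\sigma_x=|\operatorname{supp}(x)\setminus T|\,\sigma_x$. For $z\in[0,1]$, the map $z^N$ is a depolarizing channel on the qubits outside $T$.

The influence $\mathbf{Inf}_U[\overline T]$ is the sum of $|\widehat U(x)|^2$ over the strings of positive weight. The *$r$-subset influence* is the expected influence of an $r$-biased subset of $\overline T$. It satisfies
$$\mathbf{Inf}^r_U[\overline T]=1-\langle U,(1-r)^NU\rangle,\qquad r\,\mathbf{Inf}_U[\overline T]\le\mathbf{Inf}^r_U[\overline T]\le\mathbf{Inf}_U[\overline T].\tag{2.1}$$

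**Lemma 2.3 (cf. [CLL24, BLY+25]).** *Let $d_T$ be the distance from $U$ to the juntas on $T$. Let $\mathsf s$ be a uniformly chosen singular value of $2^{-|\overline T|}\operatorname{Tr}_{\overline T}U$. Then $d_T^2=1-\mathbf E\,\mathsf s$ and $d_T^2\le\mathbf{Inf}_U[\overline T]\le2d_T^2$.*

*Proof.* The equality is the variational formula for the trace norm. Parseval's identity gives $\mathbf{Inf}_U[\overline T]=1-\mathbf E\,\mathsf s^2$, and $0\le\mathsf s\le1$. ∎

### 2.3 The Choi-Jamiolkowski Isomorphism

Let $|v(X)\rangle=(X\otimes I)|\mathrm{EPR}\rangle^{\otimes n}$, so that $\langle v(X)|v(Y)\rangle=\langle X,Y\rangle$. One noisy query prepares $\mathcal N_\eta^{\otimes2n}(|v(U)\rangle\langle v(U)|)$.

Measuring its $n$ pairs in the Bell basis has a simple description. A string $x$ is drawn with probability $|\widehat U(x)|^2$. Each symbol is then independently kept with probability $\lambda_0=(1-\eta)^2$, and otherwise replaced by a uniform symbol.

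## 3 Tolerant Quantum Junta Testers

### 3.1 Estimate of the $\rho$-subset Influence

**Lemma 3.1.** *Fix $T$ and $r\in(0,1]$, and let $M=\lceil(nr^2)^{1/3}\rceil$. There is an operator $\widetilde A$ with $\|\widetilde A-(1-r)^NU\|_2\le n^{-2}$ for which the following holds. For Pauli operators $P,Q$ acting on $j$ qubits in total, one noisy query gives an unbiased estimate of $\langle\widetilde A,PUQ\rangle$ with second moment $n^{O(M)}e^{O(j)}$. When $P=Q=I$, the measurement does not depend on $T$.*

*Proof.* Let $|z|=1$. On the vectors $|v(X)\rangle$, the map $X\mapsto z^N(PXQ)$ acts as a tensor product of operators $O_i(z)$ on the $n$ pairs. We measure each pair of the noisy state and compute a number $o_i(z)$, whose expectation is given by $O_i(z)$ on the noiseless state.

- On the $j$ pairs touched by $P$ or $Q$, use a fixed informationally complete measurement and invert the noise. This gives $|o_i(z)|=O(1)$.
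- On other pairs, measure in the Bell basis and let $y_i$ indicate a non-identity outcome. Put $o_i=1$ if $i\in T$. Otherwise put $o_i(z)=1-(1-z)b_i$, where $b_i=(y_i-\frac34(1-\lambda_0))/\lambda_0$.

Given the noiseless string $x$, the $b_i$ are independent, with mean $\mathbb 1[x_i\ne0]$ and variance $O(1)$. Therefore $o(z)=\prod_io_i(z)$ satisfies
$$\mathbf E\,o(z)=\langle U,z^N(PUQ)\rangle,\qquad\mathbf E|o(z)|^2\le\exp\big(O(j+n|1-z|^2)\big).$$

Let $\omega$ be harmonic measure on the unit circle seen from $1-r$. Its density at $e^{i\varphi}$ is at least $r/(2\pi(r^2+\varphi^2))$. So the arc $\mathcal I=\{e^{i\varphi}:|\varphi|\le r/M\}$ has $\omega(\mathcal I)\ge1/(2\pi M)$.

Let $\Psi$ be the outer function on the disc whose boundary modulus is $n^{-2}$ off $\mathcal I$ and $n^{2(1-\omega(\mathcal I))/\omega(\mathcal I)}$ on $\mathcal I$. Since $\int\log|\Psi|\,d\omega=0$, we can choose its phase so that $\Psi(1-r)=1$. The Poisson formula gives $(1-r)^d=\int z^d\Psi\,d\omega$ for every integer $d\ge0$. Hence $g(d)=\int_{\mathcal I}z^d\Psi\,d\omega$ is within $n^{-2}$ of $(1-r)^d$.

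Take $\widetilde A=\overline g(N)U$ and output $\int_{\mathcal I}o(z)\Psi(z)\,d\omega$. This has the required mean. On $\mathcal I$ we have $|\Psi|\le n^{4\pi M}$ and $n|1-z|^2\le M$, which bounds the second moment. ∎

### 3.2 The Current of a Unitary

Fix $T$, and let $P$ range over the one-qubit operators $X,Y,Z$ on qubits outside $T$. Define $\partial_PA=[P,A]/\sqrt8$ and $\nabla A=(\partial_PA)_P$. Each $\partial_P$ is self-adjoint, obeys the product rule and commutes with $N$. Moreover $\sum_P\partial_P^2=N$.

**Lemma 3.2 ([RWZ24]).** *If $\|A\|\le1$ and $u>0$, then $\sum_P|\partial_Pe^{-uN}A|^2\le I/(2(e^u-1))$.*

*Proof.* Write $\Gamma(B)=\sum_P|\partial_PB|^2$. The product rule gives $2\Gamma(B)=(NB)^\dagger B+B^\dagger NB-N|B|^2$.

If $P$ acts on qubit $i$, then $\partial_Pe^{-sN}=e^{-s}\mathcal T\partial_P$, where $\mathcal T$ is the factor of $e^{-sN}$ acting on the other qubits. Also $e^{-s}\mathcal T\le e^{-sN}$ on positive operators. The Kadison–Schwarz inequality for $\mathcal T$ thus gives $\Gamma(e^{-sN}B)\le e^{-s}e^{-sN}\Gamma(B)$. Consequently,
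$$\frac{d}{ds}\,e^{-sN}\big|e^{-(u-s)N}A\big|^2=2e^{-sN}\Gamma(e^{-(u-s)N}A)\ge2e^s\,\Gamma(e^{-uN}A).$$
Integrate over $0\le s\le u$ and use $e^{-uN}|A|^2\le I$. ∎

For a fixed $r$, define the *current* of $U$ as the tuple
$$J(U)=\big(U^\dagger\,\partial_P(1-r)^NU\big)_P.$$
The superscripts $\le\ell$ and $>\ell$ denote projection onto the corresponding eigenvalues of $N$.

**Lemma 3.3.** *Let $w\ge1$ and $r=\rho/w$. Let $U,U_0$ be unitaries such that $\mathbf{Inf}^r_U[\overline T]\le\rho$, and $\|U_0-V\|_2^2\le\rho$ for some junta $V$ on $T$. Then for every $\ell\ge1$,*
$$\mathbf{Inf}_U[\overline T]\le3\big\|(J(U)-J(U_0))^{\le\ell}\big\|_2+12\sqrt{\rho w}+\frac{8w}{\sqrt\ell}.$$

*Proof.* Let $A=(1-r)^NU$ and $A_0=(1-r)^NU_0$. Note that $\mathbf{Inf}^r_{U_0}[\overline T]\le\rho$ as well. Since $d(1-r)^{2d}\le(1-(1-r)^d)/r$, we have
$$\|A\|\le1,\qquad\|A-U\|_2\le\sqrt\rho,\qquad\|\nabla A\|_2,\ \|\nabla A_0\|_2\le\sqrt w.$$

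We construct a test vector. Let $B=N^{-1}A$, with the inverse taken to be zero on the kernel of $N$. Let
$$Y=\nabla B=\int_0^\infty\nabla e^{-uN}A\,du.$$
Apply Lemma 3.2 to $A$ and to $A^\dagger$. As $\int_0^\infty(2(e^u-1))^{-1/2}du=\pi/\sqrt2<3$, both $\sum_PY_P^\dagger Y_P$ and $\sum_PY_PY_P^\dagger$ are at most $9I$. So for all operators $G$ and $G_P$,
$$\sum_P\|GY_P\|_2^2\le9\|G\|_2^2,\qquad\Big\|\sum_PG_PY_P\Big\|_2^2\le9\sum_P\|G_P\|_2^2.\tag{3.1}$$

Put $Z_P=A^\dagger Y_P$. We have $\sum_P\partial_PY_P=NB$ and $\sum_{P,P'}\|\partial_{P'}Y_P\|_2^2=\|NB\|_2^2\le1$. The product rule and (3.1) now give
$$\|Z\|_2\le3,\qquad\Big\|\sum_P\partial_PZ_P\Big\|_2\le4\sqrt w,\qquad\langle Z,NZ\rangle\le16w.$$
In particular, $\|Z^{>\ell}\|_2\le4\sqrt{w/\ell}$.

Pairing $Z$ with the first current gives
$$\langle J(U),Z\rangle=\langle A,NB\rangle+\sum_P\langle\partial_PA,(UA^\dagger-I)Y_P\rangle.$$
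The first term is the squared norm of the positive-weight part of $A$, which is at least $\mathbf{Inf}_U[\overline T]-2\rho$. By unitarity $\|UA^\dagger-I\|_2=\|A-U\|_2$, so the sum has modulus at most $3\sqrt{\rho w}$.

For the second current, use $\partial_PV=0$ to write
$$\langle J(U_0),Z\rangle=\sum_P\langle\partial_PA_0,(U_0-V)A^\dagger Y_P\rangle+\Big\langle A_0-V,\ V\sum_P\partial_PZ_P\Big\rangle.$$
Since $\|A_0-V\|_2\le\sqrt\rho$, this has modulus at most $7\sqrt{\rho w}$.

Finally, both currents have norm at most $\sqrt w$. Splitting at weight $\ell$ gives
$$|\langle J(U)-J(U_0),Z\rangle|\le3\|(J(U)-J(U_0))^{\le\ell}\|_2+8w/\sqrt\ell.$$
Combine the three estimates and use $\rho\le\sqrt{\rho w}$. ∎

### 3.3 Proof of the Upper Bound

A tester for a larger $\rho$ also works for a smaller one, so assume $\rho\ge n^{-1/2}$. In both algorithms we use median-of-means so that all estimates are simultaneously correct with probability at least $2/3$.

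> **Algorithm 1: Influence Tester**
> 1. For every $T$ of size $k$, estimate $\mathbf{Inf}^\rho_U[\overline T]$ within $\rho\epsilon^2/5$.
> 2. Accept if and only if some estimate is at most $3\rho\epsilon^2/4$.

By (2.1) and Lemma 2.3, some true value is at most $\rho\epsilon^2/2$ in the close case. All true values exceed $\rho\epsilon^2$ in the far case. The same Bell outcomes serve every $T$, and the union bound costs a factor $O(n)$. By Lemma 3.1, Algorithm 1 uses $n^{O((n\rho^2)^{1/3})}$ queries.

Let $c_1=(\epsilon^2/40)^2$. If $\rho>c_1$, this bound is already $n^{O(L)}$. Otherwise we may also use the following tester.

> **Algorithm 2: Current Tester**
> 1. Set $w=\min\{(n\rho^2)^{1/8},\,c_1/\rho\}$, $r=\rho/w$ and $\ell=\lceil(27w/\epsilon^2)^2\rceil$.
> 2. For every $T$ of size $k$, estimate $\mathbf{Inf}^r_U[\overline T]$ within $\rho/4$, and estimate $J(U)^{\le\ell}$ within $\epsilon^2/20$ in norm.
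> 3. Accept if and only if some $T$ meets both of the following conditions.
>    - Its influence estimate is at most $3\rho/4$.
>    - Its current estimate is within $\epsilon^2/20$ of $J(U_0)^{\le\ell}$, for some unitary $U_0$ within $\sqrt\rho$ of a junta on $T$ in $\|\cdot\|_2$.

In the close case, $\|U-V\|_2^2\le\rho/2$ for some junta $V$, so the algorithm accepts with $U_0=U$. Conversely, if it accepts with $T$, Lemma 3.3 gives $\mathbf{Inf}_U[\overline T]\le0.9\epsilon^2$. Then $U$ is not $\epsilon$-far, by Lemma 2.3.

To implement step 2, let $A=(1-r)^NU$. For a Pauli operator $Q$,
$$\langle J(U)_P,Q\rangle=\big(\langle A,PUQ\rangle-\langle A,UQP\rangle\big)/\sqrt8.$$
Replacing $A$ by the operator $\widetilde A$ of Lemma 3.1 changes the whole current by at most $\sqrt n\cdot n^{-2}$ in norm. Over all $T$ there are $n^{O(k+\ell)}$ coefficients, each involving at most $k+\ell+1$ qubits. Estimating each to accuracy $n^{-O(k+\ell)}$ takes $n^{O(k+\ell+M)}$ queries in total. Our parameters give
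$$\ell+M=O\big((n\rho^2)^{1/4}+(n\rho^4)^{1/3}\big).$$
Using the cheaper algorithm proves the upper bound. ∎

## 4 Reducing to Kernels

### 4.1 The Noisy Norm

A *kernel* is a complex function $K(x,y)$ of two bit strings. It defines the map $\mathcal S_K:|x\rangle\langle y|\mapsto K(x,y)|x\rangle\langle y|$. Write $F\boxtimes G$ for the kernel $F(x)G(y)$. Conjugation by $\operatorname{diag}(f)$ has kernel $f\boxtimes\overline f$.

Let $\gamma_2(K)$ be the minimum of $\max_x\|a_x\|\max_y\|b_y\|$ over factorizations $K(x,y)=\langle b_y,a_x\rangle$. This is a norm, and it is submultiplicative under tensor products. A factorization writes $\mathcal S_K$ as a partial trace of $\sigma\mapsto V_1\sigma V_2^\dagger$, with $V_1|x\rangle=|x\rangle|a_x\rangle$ and $V_2|y\rangle=|y\rangle|b_y\rangle$. Hence $\|\mathcal S_K\|_\diamond\le\gamma_2(K)$.

Set $\lambda=(1-\eta)^{1/4}$, $\beta=\eta(1-\lambda^2)$ and $\theta=\lambda^2/(1-\lambda^2)$.

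**Definition 4.1.** Let $D$ be a $\beta$-biased set of coordinates, and let $v\in\{0,1\}^D$ be uniform. For $x,y\in\{0,1\}^{\overline D}$, put
$$K_D(x,y)=\lambda^{|x\oplus y|}\,\mathbf E_vK((x,v),(y,v)),\qquad\|K\|_*=\mathbf E_D\,\gamma_2(K_D).$$

The seminorm $\|\cdot\|_*$ is invariant under transposition and conjugation. It is submultiplicative over disjoint registers, and $\|F\boxtimes G\|_*\le\|F\|_\infty\|G\|_\infty$. It does not increase under entrywise multiplication by a *dephasing kernel*, meaning an average of kernels $\chi_S\boxtimes\chi_S$.

**Lemma 4.2.** *We have $\|\mathcal N_\eta^{\otimes n}\mathcal S_K\mathcal N_\eta^{\otimes n}\|_\diamond\le\|K\|_*$. Moreover, a noisy query to $\operatorname{diag}(f)$ can be implemented by drawing $(D,v)$ as above and applying $\operatorname{diag}(f(\cdot,v))$ between random channels chosen independently of $f$.*

We say that the query *reads* the subcube $\{x:x_D=v\}$.

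*Proof.* Let $\mathcal R_B$ replace the qubits in $B$ by maximally mixed ones. The input noise is $\mathbf E\,\mathcal R_B$ for an $\eta$-biased $B$. The output noise is $\mathbf E\,\mathcal R_{B'}$ for a $(1-\lambda^2)$-biased $B'$, composed with independent $X$, $Y$ and $Z$ flips of probability $(1-\lambda)/2$ on each qubit. These channels commute with each other.

Put $D=B\cap B'$, so that $\mathcal R_B=\mathcal R_D\mathcal R_B$ and $\mathcal R_{B'}=\mathcal R_{B'}\mathcal R_D$. The map $\mathcal R_D\mathcal S_K\mathcal R_D$ substitutes a uniform $v$ for the bits in $D$. The $Z$ flips contribute the factor $\lambda^{|x\oplus y|}$. Everything else is a channel independent of $K$. ∎

**Lemma 4.3.** *If $K_D(x,y)=\lambda^{|x\oplus y|}\sum_{\alpha\subseteq x\oplus y}c_x(\alpha)$, then*
$$\gamma_2(K_D)^2\le\max_x\sum_\alpha\theta^{|\alpha|}|c_x(\alpha)|^2.$$

*Proof.* Take unit vectors $e_0,e_1\in\mathbb R^2$ with inner product $\lambda$. Let $e_b'$ be the unit vector orthogonal to $e_b$ with $\langle e_b',e_{1-b}\rangle=\sqrt{1-\lambda^2}$. Let $e_x^\alpha$ be the tensor product with factor $e_{x_i}'$ for $i\in\alpha$ and $e_{x_i}$ elsewhere. For fixed $x$ these vectors are orthonormal, and
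$$\langle e_y^\emptyset,e_x^\alpha\rangle=\theta^{-|\alpha|/2}\lambda^{|x\oplus y|}\,\mathbb 1[\alpha\subseteq x\oplus y].$$
Use $b_y=e_y^\emptyset$ and $a_x=\sum_\alpha\theta^{|\alpha|/2}c_x(\alpha)e_x^\alpha$. ∎

For example, the kernel $u^{|x\oplus y|}$ has coefficients $c_x(\alpha)=(u-1)^{|\alpha|}$.

### 4.2 An Obscured Mode

Fix disjoint registers $T,R,R'$ of sizes $k,n_1,n_1$, where $n_1=\lfloor n/4\rfloor$. The next lemma is proved in Appendix A.

**Lemma 4.4.** *There are a real function $H$ of the bits in $R'$ and a number $a_n=\Theta(\log^6n/n)$ with the following properties.*

*(a) On a uniform input, $H$ is within $O(\log^2n/\sqrt n)$ in Kolmogorov distance of a centered Gaussian with variance in $[1/2,2]$.*

*(b) For complex $\zeta,\zeta'$ with equal real parts,*
$$\|e^{\zeta H}\boxtimes e^{-\zeta'H}\|_*\le\exp\big(1+a_n(|\zeta|^4+|\zeta'|^4)\big).$$

Define
$$K_{p,w}(x,y)=\exp\big(ip(H(x)-H(y))-w|x_R\oplus y_R|/n_1\big).$$
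These kernels multiply by adding their parameters. For a measure $\nu$ on pairs $(p,w)$, write $K[\nu]=\int K_{p,w}\,d\nu$.

For real $p$ and $w\ge0$, a *wave of type $(p,w)$* is the random function $\phi=e^{i\vartheta}e^{ipH}\chi_S$. Here $\vartheta$ is a uniform angle, and $S$ is an independent $\frac12(1-e^{-w/n_1})$-biased subset of $R$. Then $\mathbf E\,\phi(x)=0$ for each $x$, and $\mathbf E\,\phi\boxtimes\overline\phi=K_{p,w}$.

**Lemma 4.5.** *There are constants $c,C>0$ such that the following holds. For an integer $3\le t\le n$, let $W=c\sqrt n/(t^{3/2}\log^3n)$, and let $0\le w_0\le W$. Let $\pi$ be a probability measure on $\{|p|\le t\sqrt W/2,\ 0\le w\le t^2W\}$, and suppose that*
$$C\left(\frac{|\mathbf E_\pi p|}{\sqrt W}+\frac{\mathbf E_\pi[p^2+w]}{W}\right)\le\Lambda\le1.$$
*Then there are probability measures $\nu_0,\nu_1$ supported on $w\ge w_0$ with*
$$\big\|1+\Lambda K[\nu_0]-K[\pi]-\Lambda K[\nu_1]\big\|_*\le4\cdot2^{-t}.$$

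*Proof.* Let $\mathcal B=\{|p|\le t\sqrt W,\ 0\le w\le t^2W\}$, and let $\mathcal B'$ be its part with $w\ge w_0$.

For complex $p,w$ with $|w|\le n_1$, Lemmas 4.3 and 4.4 give
$$\|K_{p,w}\|_*\le\exp\big(1+2a_n|p|^4+2\theta|w|^2/n_1\big).$$
If $c$ is small, it follows that $\|K_{zp,zw}\|_*\le e^{t+1}$ for $(p,w)\in\mathcal B$ and $|z|\le10$. By Cauchy's estimate in $z$, the Taylor polynomial of total degree $t$ approximates $K_{p,w}$ on $\mathcal B$ within $\sum_{j>t}e^{t+1}10^{-j}\le2^{-t}$. So it suffices to match moments up to degree $t$.

Let $F$ be a real polynomial of degree at most $t$ with $|F|\le1$ on $\mathcal B'$. Since $w_0\le W$, Chebyshev's inequality in Fact 2.2 gives $|F|\le\cosh3$ on $\mathcal B$. Markov's inequality gives $\partial_wF=O(1/W)$ there. For $|p|\le t\sqrt W/2$, Bernstein's inequality gives $\partial_pF=O(W^{-1/2})$ and, applied twice, $\partial_p^2F=O(1/W)$.

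Taylor's theorem now shows that $|\mathbf E_\pi F-F(0,0)|\le\Lambda$ if $C$ is large. By the Hahn–Banach theorem, this functional is integration against a signed measure on $\mathcal B'$ of total variation at most $\Lambda$. That measure has total mass zero. It can therefore be written as $\Lambda(\nu_0-\nu_1)$ for probability measures $\nu_0,\nu_1$ on $\mathcal B'$. ∎

## 5 Hard Instances

For $f:\{0,1\}^n\to\mathbb C$ with $|f|=1$, let $U_f=X^{\otimes T}\operatorname{diag}(f)$. Noisy queries to $U_f$ and to $\operatorname{diag}(f)$ are equivalent. Every Pauli string in $U_f$ is non-trivial on all of $T$, so $U_f$ is orthogonal to every junta on another set of size $k$. By Lemma 2.3, its squared distance to the $k$-juntas is
$$d(f)^2=1-\mathbf E_{x_T}\big|\mathbf E[f\mid x_T]\big|.\tag{5.1}$$

Set $\Lambda=\rho\epsilon^2(1-\epsilon^2)/1000$, and fix $b\ge2$ with $e^{-b/2}\le(1-\epsilon^2)/200$. Call random functions $f_0,f_1$ a *hard pair* if
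$$\mathbf E\,d(f_0)^2\le2\Lambda,\qquad\mathbf E[1-d(f_1)^2]\le(1-\epsilon^2)/100.$$
By Markov's inequality, they satisfy the close and far promises, respectively, with probability at least $0.99$. So any tester distinguishes a hard pair with advantage at least $0.3$.

The *resampled experiment* draws a new function for each query. With $q$ queries, the advantage in that experiment is at most $q$ times the $\|\cdot\|_*$-distance between the mean kernels $\mathbf E\,f_\sigma\boxtimes\overline{f_\sigma}$, by Lemma 4.2.

### 5.1 Addresses in the Junta

**Proposition 5.1.** *If $L_1=\min\{k,(n\rho^2)^{1/3}\}\ge\frac13\log^4n$, every tester needs $\exp(\Omega(L_1/\log^2n))$ queries.*

*Proof.* Take $t=\lfloor c'(n\rho^2)^{1/3}/\log^2n\rfloor$, with $c'$ small enough that $Cb/W\le\Lambda$. Let $\pi_0,\pi_1$ be the point masses at $(0,0)$ and $(0,b)$. Apply Lemma 4.5 with $\pi=\pi_1$ and $w_0=0$.

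For each value of $x_T$, independently let $f_\sigma(x_T,\cdot)$ be a wave whose type is drawn from $(\pi_\sigma+\Lambda\nu_\sigma)/(1+\Lambda)$. A wave of type $(0,0)$ is constant. A wave of type $(0,b)$ averages to zero unless $S=\emptyset$, which has probability $e^{-b/2}+o(1)$. By (5.1), this is a hard pair.

The mean kernels are
$$\mathbb 1[x_T=y_T]\cdot\frac{K[\pi_\sigma]+\Lambda K[\nu_\sigma]}{1+\Lambda}.$$
The first factor is a dephasing kernel, so their distance is at most $4\cdot2^{-t}$.

Two queries fix a given bit to different values with probability $\beta^2/2$. Hence, except with probability $q^2(1-\beta^2/2)^k$, all queries read disjoint sets of values of $x_T$. On that event the real and resampled experiments have the same law. The advantage is therefore at most $2q^2(1-\beta^2/2)^k+4q2^{-t}$. ∎

Without the first factor, the two kernels above define mixed-unitary channels. Their Choi states have fidelity at least $1-\Lambda$ and at most $\Lambda+e^{-b/2}+o(1)$ with that of the identity. Distinguishing them takes $\Omega(2^t)$ noisy queries even when $k=0$. This proves the statement about channels in remark (ii).

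### 5.2 Separated Regions

**Proposition 5.2.** *If $\rho\ge n^{-1/10}$, there are fixed functions $f_+,f_-$ with $d(f_+)\le\sqrt\rho\,\epsilon/2$ and $d(f_-)=1-o(1)$. The noisy queries to $U_{f_+}$ and $U_{f_-}$ have diamond distance at most $\exp(-\Omega((n\rho^4)^{1/3}/\log^2n))$.*

*Proof.* Put $\delta=\rho\epsilon^2/16$, $\kappa=(\delta/(128a_n))^{1/3}$ and $t=\delta\kappa$. Then $t=\Theta((n\rho^4)^{1/3}/\log^2n)$.

Let $\psi$ equal $0$ below $\delta$, equal $1$ above $2\delta$, and be linear in between. Let $g$ be the convolution of $\psi$ with the real function whose Fourier transform is $e^{-2a_np^4}$. That function has integral $1$, decays faster than any exponential, and has first absolute moment $O(a_n^{1/4})$. So
$$\tau:=\|g-\psi\|_\infty=O(a_n^{1/4}/\delta)=o(\rho).$$

Laplace inversion on the line $\zeta=\kappa+ip$ gives
$$g(u)=\int_{\mathbb R}c(p)e^{\zeta u}\,dp,\qquad c(p)=\frac{e^{-\delta\zeta}-e^{-2\delta\zeta}}{2\pi\delta\zeta^2}\,e^{-2a_n\zeta^4}.$$
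We have $\operatorname{Re}\zeta^4=|\zeta|^4-8\kappa^2p^2\ge|\zeta|^4/2-32\kappa^4$. Therefore
$$\int|c(p)|\,e^{a_n|\zeta|^4}dp\le\frac{e^{64a_n\kappa^4-\delta\kappa}}{\delta\kappa}\le e^{-t/2}.$$
Let $g_\pm=g(\pm H)$. The integral formula and Lemma 4.4(b) give
$$\|g_+\boxtimes g_-\|_*\le e^{1-t},\qquad\|g_+g_-\|_\infty\le e^{-t}.\tag{5.2}$$

Define
$$F_\pm=\frac{g_+\pm g_-}{1+2\tau}\in[-1,1],\qquad G_\pm=\chi_R\sqrt{1-F_\pm^2},\qquad f_\pm=F_\pm+iG_\pm.$$
Then $|f_\pm|=1$ and $\mathbf Ef_\pm=\mathbf EF_\pm$. Lemma 4.4(a) gives $\mathbf EF_+\ge1-3\delta-o(\rho)$ and $\mathbf EF_-=o(1)$. The distance claims follow from (5.1).

It remains to compare the kernels $f_\pm\boxtimes\overline{f_\pm}$ term by term.

- The cross terms between $F_\pm$ and $G_\pm$ average to zero over $v$ whenever $D$ meets $R$. Each has seminorm at most $(1-\beta)^{n_1}$.
- By (5.2), $\|F_+\boxtimes F_+-F_-\boxtimes F_-\|_*\le4e^{1-t}$.
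- By (5.2), $|G_+-G_-|\le|F_+^2-F_-^2|^{1/2}\le2e^{-t/2}$. Hence $\|G_+\boxtimes G_+-G_-\boxtimes G_-\|_*\le4e^{-t/2}$.

Lemma 4.2 completes the proof. ∎

### 5.3 Random Subcubes

Fix $t\le n_1$ and put $\gamma=1-e^{-t/n_1}$. A *term* is a subcube $\{x:x_I=a\}$ with $I\subseteq R$. In a *process of rate $\mu$*, each term occurs an independent Poisson number of times, with mean $\mu\gamma^{|I|}(1-\gamma)^{n_1-|I|}$. Each occurrence carries an independent random mark.

The terms covering a point $x$ have total intensity $\mu$. Those covering both $x$ and $y$ have intensity $\mu K_{0,t}(x,y)$.

**Lemma 5.3.** *Suppose $f(x)$ is determined by $x$ and the marked terms covering $x$, in a process of rate at most 2. For a tester making $q$ queries, the acceptance probabilities in the real and resampled experiments differ by $O(q^{3/2}e^{-\beta^2t/8})$.*

*Proof.* Fix the random choices in Lemma 4.2, and let $\mathcal C_j$ be the subcube read by query $j$. Let $d_{ij}$ count the coordinates of $R$ that $\mathcal C_i$ and $\mathcal C_j$ fix to different values.

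Call a term *shared* if it meets two of these subcubes. A term meeting $\mathcal C_i$ and $\mathcal C_j$ fixes none of those $d_{ij}$ coordinates. So each $x\in\mathcal C_j$ is covered by a shared term with probability at most
$$\varepsilon_j=2\sum_{i\ne j}(1-\gamma)^{d_{ij}}.$$

Delete the shared terms and purify the computation. The states of this modified run are independent of the deleted terms. By the hybrid argument of [BBBV97], the deletion changes the final state by at most $2\sum_j\sqrt{\varepsilon_j}$ in expected norm. The same bound holds if we delete the shared terms from each copy in the resampled experiment.

After deletion, different queries depend on disjoint parts of the Poisson process. The two modified experiments therefore have the same law. Finally,
$$\mathbf E(1-\gamma)^{d_{ij}}=(1-\gamma\beta^2/2)^{n_1}\le e^{-\beta^2t/4},$$
and Jensen's inequality gives the claim. ∎

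**Proposition 5.4.** *If $\rho\le n^{-1/10}$ and $(n\rho^2)^{1/4}\ge\frac13\log^4n$, every tester needs $\exp(\Omega((n\rho^2)^{1/4}/\log^2n))$ queries.*

*Proof.* Let $t=\lfloor(n\rho^2)^{1/4}/\log^2n\rfloor$. The parameter $W$ of Lemma 4.5 satisfies $W\ge t$ and $\sqrt t/W=O(\rho/\log n)$.

*A rotation with no mean current.* Take a *blue* process of rate $\mu=t^{-1/2}$. Mark each term $\mathcal C$ with a wave $\phi_{\mathcal C}$ of type $(-b\sqrt t,0)$. Define
$$u_0(x)=1,\qquad u_1(x)=e^{ibH(x)}\prod_{\text{blue }\mathcal C\ni x}\phi_{\mathcal C}(x).$$
A term covering exactly one of $x,y$ contributes a factor of mean zero to $u_1(x)\overline{u_1(y)}$. The exponential formula for Poisson processes gives, entrywise,
$$\mathbf E\,u_1\boxtimes\overline{u_1}=K_{b,0}\exp\big(\mu(K_{-b\sqrt t,\,t}-1)+\mu(K_{0,t}-1)\big)=K[\pi_1].$$
Here $\pi_1$ is the law of $(b-b\sqrt t\,\xi,\ t(\xi+\xi'))$ for independent Poisson variables $\xi,\xi'$ of mean $\mu$. Thus $\mathbf E_{\pi_1}p=0$ and $\mathbf E_{\pi_1}[p^2+w]=(b^2+2)\sqrt t$.

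Let $\pi$ be $\pi_1$ conditioned on $\xi+\xi'\le t/(4b)$. The excluded event has probability at most $(2\mu)^{t/(4b)}\le2^{-t}$. By Cauchy–Schwarz, $|\mathbf E_\pi p|\le2^{-t/3}=o(\rho)$. Since $W\ge t$, the support of $\pi$ lies in the rectangle required by Lemma 4.5. That lemma, with $w_0=t$, gives measures $\nu_0,\nu_1$ on $w\ge t$ such that
$$\big\|1+\Lambda K[\nu_0]-K[\pi_1]-\Lambda K[\nu_1]\big\|_*\le6\cdot2^{-t}.\tag{5.3}$$

*The correction.* Take an independent *red* process of rate $\Lambda$. In instance $\sigma$, mark each red term with a wave of type $(p,w-t)$, where $(p,w)\sim\nu_\sigma$. Define $f_\sigma(x)$ according to the red terms covering $x$:

- if there are none, it is $u_\sigma(x)$;
- if there is exactly one, it is the value at $x$ of that term's wave;
- if there are several, it is the product of their phases $e^{i\vartheta}$.

The function $f_0$ equals $1$ outside a set of expected density at most $\Lambda$. The function $f_1$ equals $e^{ibH}$ outside a set of expected density at most $\Lambda+\mu$. Lemma 4.4(a) gives $|\mathbf Ee^{ibH}|\le e^{-b^2/4}+o(1)$. So $f_0,f_1$ are a hard pair.

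The red phases make $f_\sigma(x)\overline{f_\sigma(y)}$ average to zero unless the same red terms cover $x$ and $y$. Hence the mean kernel is
$$e^{-\Lambda(2-K_{0,t})}\big(\mathbf E\,u_\sigma\boxtimes\overline{u_\sigma}+\Lambda K[\nu_\sigma]\big)+K',$$
where $K'$ comes from two or more red terms and does not depend on $\sigma$. The prefactor is $e^{-\Lambda}$ times a dephasing kernel. By (5.3) and Lemma 5.3, a tester's advantage is $O(q2^{-t}+q^{3/2}e^{-\beta^2t/8})$. ∎

### 5.4 Proof of Theorem 1.3

The upper bound was proved in Section 3.3. For the lower bound, the largest of
$$\min\{k,(n\rho^2)^{1/3}\},\qquad(n\rho^4)^{1/3},\qquad(n\rho^2)^{1/4}$$
is at least $L/3$. If it is the first, apply Proposition 5.1. If it is the second, then $\rho\ge n^{-1/10}$ and Proposition 5.2 applies. If it is the third, then $\rho\le n^{-1/10}$ and Proposition 5.4 applies.

A noisy query to $U_f^\dagger$ is equivalent to one to $\operatorname{diag}(\overline f)$. Conjugation preserves $\|\cdot\|_*$, and the resampling arguments do not depend on whether a query applies $f$ or $\overline f$. So all three bounds also hold with such queries. ∎

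## A Proof of Lemma 4.4

Let $m=\lceil C_0\log n\rceil$ for a large constant $C_0$, and let $s=m^2$. Let $\mathsf p$ be the law of a $(1/m)$-biased subset of $[s]$. With independent standard Gaussians $g_S$, define
$$h=\sum_{\emptyset\ne S\subseteq[s]}\sqrt{\mathsf p(S)}\,g_S\chi_S.$$
For $1\le j+j'\le3$, define kernels $M_{j,j'}$ by $M_{2,0}=M_{0,2}=1$ and $M_{1,1}(x,y)=(1-2/m)^{|x\oplus y|}$, all others being zero. We first show that
$$\mathbf E_g\big\|h^j\boxtimes h^{j'}-M_{j,j'}\big\|_*\le e^{-\Omega(m)}.\tag{A.1}$$
By transposition we may assume $j'\le j$, so that $j'\in\{0,1\}$.

**Removing light sets.** Fix $D$. Call $S$ *heavy* if $|S\cap D|\ge\beta m/2$. Let $\widetilde h$ be the part of $h$ on heavy sets, and let $\tau_D$ be the $\mathsf p$-probability of not being heavy. The Chernoff bound gives $\mathbf E_D\tau_D\le e^{-\beta m/8}$.

At each point, $h-\widetilde h$ has variance at most $\tau_D$, while $h$ and $\widetilde h$ have variance at most $1$. By Fact 2.1(b) and Hölder's inequality, replacing $h$ by $\widetilde h$ changes $(h^j\boxtimes h^{j'})_D$ by at most $m^{O(1)}\sqrt{\tau_D}$ in expected $\gamma_2$-norm.

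Under $\mathsf p$, the sets $S\cap D$ and $S\setminus D$ are independent. Odd Gaussian moments vanish, so
$$\mathbf E_g(\widetilde h^j\boxtimes\widetilde h^{j'})_D=(1-\tau_D)(M_{j,j'})_D.$$
Also $\gamma_2((M_{j,j'})_D)\le1$.

**Bounding the fluctuation.** Let $\Delta_iF(x)$ be the change in $F$ when bit $i$ is flipped, and let $\Delta_\alpha=\prod_{i\in\alpha}\Delta_i$. Then
$$F(y)=\sum_{\alpha\subseteq x\oplus y}\Delta_\alpha F(x),\qquad\Delta_\alpha\chi_S=(-2)^{|\alpha|}\mathbb 1[\alpha\subseteq S]\,\chi_S.$$
So the coefficients of $(\widetilde h^j\boxtimes\widetilde h^{j'})_D$ in Lemma 4.3 are
$$c_x(\alpha)=\mathbf E_v\big[(\widetilde h^j\,\Delta_\alpha\widetilde h^{j'})(x,v)\big],\qquad\alpha\subseteq\overline D.$$
For heavy $S$ we have $\partial c_x(\alpha)/\partial g_S=\sqrt{\mathsf p(S)}\,\mathbf E_v[\chi_SG]$, where
$$G=j\,\widetilde h^{j-1}\Delta_\alpha\widetilde h^{j'}+j'(-2)^{|\alpha|}\mathbb 1[\alpha\subseteq S]\,\widetilde h^j.$$

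The function $G$ depends on $S$ only through $S\setminus D$. Each heavy value of $S\cap D$ has probability at most $m^{-\beta m/2}$. Apply Fact 2.1(a), and sum over $S\cap D$ using Bessel's inequality in $v$. This gives
$$\operatorname{Var}c_x(\alpha)\le m^{-\beta m/2}\,\mathbf E_{S\setminus D}\,\mathbf E_v\,\mathbf E_g\,G^2=O\big(m^{-\beta m/2}(4/m)^{|\alpha|}\big).$$
For the last step, $\Pr[\alpha\subseteq S]=m^{-|\alpha|}$, and $\widetilde h$ and $\Delta_\alpha\widetilde h$ are pointwise centered Gaussians with variances at most $1$ and $(4/m)^{|\alpha|}$. Therefore
$$\sum_\alpha\theta^{|\alpha|}\operatorname{Var}c_x(\alpha)=O\big(m^{-\beta m/2}e^{4\theta m}\big)=O(e^{-m}).$$

Apply Fact 2.1(b) to the vectors $\big(\theta^{|\alpha|/2}(c_x(\alpha)-\mathbf E_gc_x(\alpha))\big)_\alpha$. By Lemma 4.3, the fluctuation has expected $\gamma_2$-norm at most $m^{O(1)}e^{-m/2}$. Averaging over $D$ proves (A.1).

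**Fixing $h$.** A Gaussian union bound gives $\|h\|_\infty\le2m$ with probability $1-o(1)$. The quantity $\mathbf E_xh^2$ has mean $1-\mathsf p(\emptyset)$ and variance at most $2e^{-m}$, so it lies in $[1/2,2]$ with probability $1-o(1)$. If $C_0$ is large, Markov's inequality shows that the errors in (A.1) sum to at most $1/n$, again with probability $1-o(1)$. Fix an $h$ with all three properties.

**One block.** Let $z,z'$ have equal real parts, and put $Z=\max\{|z|,|z'|\}$. We claim that
$$\|e^{zh}\boxtimes e^{-z'h}\|_*\le\exp\big(1/n+O(m^4Z^4)\big).\tag{A.2}$$
If $mZ\ge1$, this follows from the trivial bound $e^{4mZ}$.

Otherwise, expand both exponentials. The terms of total degree at least four contribute $O(m^4Z^4)$. The remaining terms are within $1/n$ of
$$K=1+\tfrac12(z^2+z'^2)-zz'M_{1,1}.$$
The coefficient of $K$ at $\alpha=\emptyset$ is $1+(z-z')^2/2$. It lies in $[0,1]$, because $z-z'$ is purely imaginary and small. The other coefficients are $-zz'(-2/m)^{|\alpha|}$. Lemma 4.3 gives
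$$\gamma_2(K_D)^2\le1+Z^4(1+4\theta/m^2)^s\le1+e^{4\theta}Z^4,$$
which proves (A.2).

**Many blocks.** Choose $B=\lfloor n_1/s\rfloor$ disjoint blocks $x^{(1)},\dots,x^{(B)}$ of $s$ bits in $R'$, and set
$$H(x)=B^{-1/2}\sum_{i=1}^Bh(x^{(i)}).$$
Since $h$ has mean zero, the Berry–Esseen theorem gives part (a), with error $O(m/\sqrt B)$. For part (b), multiply (A.2) over the blocks with $z=\zeta/\sqrt B$ and $z'=\zeta'/\sqrt B$. The exponent is at most $1+O(m^4/B)(|\zeta|^4+|\zeta'|^4)$, and $m^4/B=\Theta(\log^6n/n)$. ∎
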